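# Horizon-free performance guarantees for model-based Approximate Dynamic Programming in continuous spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the Linear Programming approach to Approximate Dynamic Programming with $M$ iterations of the Bellman inequality and discount factor $\gamma$. The known fitting bound needs a Lyapunov function that contracts under every input, and it magnifies the best approximation error $\varepsilon$ by a horizon factor, typically at least $1/(1-\gamma^M)$. We first extend this bound to systems that are merely detectable through the stage cost. For stabilizable systems whose disturbance excites the basis functions, we then show that the horizon factor affects only an additive constant. Up to that constant, every solution is within $C\varepsilon$ of the value function in a weighted infinity norm, with $C$ independent of $\gamma$ and $M$. The greedy policy therefore loses $O(\varepsilon/(1-\gamma))$ for small $\varepsilon$, with no tuning of the relevance weighting. For strongly convex linear-Gaussian problems the loss is $O(\varepsilon^2/(1-\gamma))$. The results also cover the lifted linear program that is used in computations.

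## I. Introduction

Dynamic Programming (DP) reduces stochastic optimal control to a fixed point equation that can rarely be solved in continuous spaces. The Linear Programming (LP) approach to Approximate Dynamic Programming (ADP) [2] looks instead for a large under-estimator of the value function in the span of finitely many basis functions. De Farias and Van Roy [3] proved its basic guarantees for finite spaces. Wang, O'Donoghue and Boyd [4] introduced the iterated Bellman inequality. Beuchat, Georghiou and Lygeros [1] combined the two and obtained Lyapunov-based and online performance bounds in continuous spaces.

Three limitations remain. First, the Lyapunov function in [1], [3] must contract under *every* input. This rules out positive definite quadratics for linear systems with unconstrained inputs. Second, the fitting bound grows with the horizon, and the online bound multiplies it by a further $1/(1-\gamma)$. Third, the two bounds combine only if the relevance weighting matches the occupancy measure of the policy that the program is about to produce. Later work addresses these points by changing the program or adapting the weighting [5]–[10].

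We leave the program and the weighting unchanged. Our contributions are the following.

- We prove a Lyapunov-based bound under a detectability condition. It contains the bound of [1, Theorem 4.7] as a special case.
- Under stabilizability and excitation conditions, we remove the horizon factor from the fitting error modulo constants, and we replace the weighted 1-norm by a weighted infinity norm. This is our main result.
- We deduce an a priori online bound that is linear in the horizon. It is of second order in $\varepsilon$ for strongly convex linear-Gaussian problems.

**Table I.** Orders of the guarantees. In [1], $\beta\ge\gamma$ whenever the Lyapunov function is bounded away from zero.

| Bound type | In [1] | In this paper |
|---|---|---|
| Online performance | $\frac{\varepsilon}{(1-\gamma)(1-\beta^M)}$, self-consistent weighting | $\frac{\varepsilon}{1-\gamma}$, fixed weighting (Theorem 1, Assumptions 1–3) |
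| Fitting error | $\frac{\varepsilon}{1-\beta^M}$, 1-norm | $\varepsilon$, infinity norm modulo constants (Theorem 2, Assumptions 1–3) |
| Hypothesis of the Lyapunov-based bound | contraction under all inputs | detectability (Theorem 3, Assumption 1) |

Sections II and III describe the setting, and Section IV states the bounds. Section V verifies the assumptions for two problem classes. Section VI shows by example what cannot be improved. Proofs are in the appendices.

*Notation:* For a measure $c$, let $c(f)=\int f\,dc$ and $\|f\|_{1,c}=c(|f|)$. For $\psi>0$, let $\|f\|_\psi=\sup|f|/\psi$, and let $\mathcal B_\psi$ be the Borel functions for which this is finite. Inequalities between functions hold point-wise.

## II. Dynamic Programming (DP) Formulation

### A. Problem Formulation

The state and input lie in Borel sets $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal U\subseteq\mathbb R^{n_u}$. The dynamics are $x_{t+1}=g(x_t,u_t,\xi_t)$ with i.i.d. disturbances, the stage cost is $l\ge0$, and $\gamma\in(0,1)$. The expected discounted cost of a policy $\pi$ is $V_\pi$, and the optimal cost is $V^*$. Write

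$$Pf(x,u)=\mathbb E[f(g(x,u,\xi))],\qquad P_\pi f(x)=Pf(x,\pi(x)),\qquad \mathcal TV=\inf_u\,(l+\gamma PV).$$

As in [1], we assume that $V^*$ is finite and Borel, that $V^*=\mathcal TV^*$, and that a measurable stationary optimal policy $\pi^*$ attains the infimum. Let $P_*=P_{\pi^*}$. The advantage function

$$\mathcal A=l+\gamma PV^*-V^*$$

is non-negative and vanishes at $u=\pi^*(x)$.

### B. Assumptions on the System

Fix a weight $\psi>0$ with $V^*\in\mathcal B_\psi$.

**Assumption 1 (detectability).** There are $\beta\in[0,1)$ and $b,\lambda\ge0$ such that

$$\gamma P\psi\le\beta\psi+b+\lambda l\quad\text{on }\mathcal X\times\mathcal U. \tag{1}$$

A Lyapunov function in the sense of [1] is the case $b=\lambda=0$. Condition (1) lets an input increase $\psi$, provided that the increase shows in the cost.

**Assumption 2 (stabilizability).** With $h=V^*-\inf V^*$, there is $B\ge0$ such that $\lambda h\le B\psi$ and $\lambda(1-\gamma)\inf V^*\le B$.

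This holds with $B=0$ when $\lambda=0$. Section V derives it, uniformly in $\gamma$, from the existence of one stabilizing policy. We set

$$\rho=1-\frac{1-\beta}{1+B},\qquad b_1=b+B,\qquad \bar b=\frac{b_1}{1-\rho}.$$

## III. Approximate Dynamic Programming (ADP)

### A. The Approximate LP

Let $\hat{\mathcal F}\subset\mathcal B_\psi$ be a finite dimensional space that contains $\psi$, and also the constants if $b>0$. The relevance weighting $c$ is a probability measure with $c(\psi)<\infty$. The best approximation error is

$$\varepsilon=\min_{V\in\hat{\mathcal F}}\|V^*-V\|_\psi .$$

The *exact* iterated program is

$$\max\{c(V):\ V\in\hat{\mathcal F},\ V\le\mathcal T^MV\}. \tag{E}$$

The *lifted* program is

$$\max\{c(V_0):\ V_j\in\hat{\mathcal F},\ V_j\le l+\gamma PV_{j+1}\ \ (0\le j<M),\ V_M=V_0\}. \tag{L}$$

They coincide for $M=1$. The fitting bounds of [1] concern (E), while its computations are based on (L). We write $\hat V^*$ for any optimal solution of (E), or for the component $V_0$ of any optimal solution of (L). We set

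$$d=M\ \text{ for (E)},\qquad d=1\ \text{ for (L)}.$$

### B. Iterated Greedy Policy

For $D\ge0$, the $D$-iterated greedy policy of [1] is a measurable selection

$$\hat\pi(x)\in\arg\min_u\,\big(l+\gamma P\mathcal T^D\hat V^*\big)(x,u), \tag{2}$$

which we assume to exist. Adding a constant to $\hat V^*$ does not change this policy.

### C. Excitation of the Basis Functions

Let $\|\cdot\|$ denote one fixed choice between $\|\cdot\|_\psi$ and the smaller seminorm

$$\|f\|_P=\sup_{x,u}\frac{P|f|(x,u)}{P\psi(x,u)}.$$

**Assumption 3 (excitation).** We have $\psi\ge1$ and $1\in\hat{\mathcal F}$. There are an integer $r\ge1$ with $\gamma^r\ge\frac12$ and a finite non-decreasing function $\Lambda$ such that every non-negative $\phi\in\hat{\mathcal F}$ satisfies

$$\|\phi\|\le\Lambda(\psi(y))\,P_*^r\phi(y)\quad\text{for all }y\in\mathcal X. \tag{3}$$

If $\gamma^M<\frac12$, we also require $\|\phi\|\le\Lambda_c\,c(\phi)$ for these $\phi$.

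Thus a non-negative element of the span cannot be large and yet go unseen by the disturbed closed loop. Section V checks this without knowledge of $\pi^*$.

We call a constant *structural* if it depends only on $\beta,b,\lambda,B,r,\Lambda$, an upper bound on $c(\psi)$, and, when $\gamma^M<\frac12$, on $\Lambda_c$. It has no other dependence on $\gamma$, $M$, $D$ or $\varepsilon$.

## IV. Performance Bounds for ADP

All results in this section hold for both (E) and (L), and for every $M\ge1$.

### A. Online Performance Bound

**Theorem 1.** Under Assumptions 1–3 there is a structural constant $C$ such that, if $C\lambda\varepsilon\le1$, then for every $D\ge0$ the policy (2) satisfies

$$0\le V_{\hat\pi}(x)-V^*(x)\le C\varepsilon\Big(\rho^{D+1}\psi(x)+\frac1{1-\gamma}\Big)\quad\text{for all }x\in\mathcal X.$$

If also $\gamma>(1+\rho)/2$, then $\sup_t\mathbb E[\psi(x_t)]<\infty$ under $\hat\pi$ from every initial state.

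Appendix C contains the proof. We note the following.

- The right-hand side does not involve the occupancy measure of $\hat\pi$, so the circular requirement of [1, Section IV-B] disappears. When $\gamma^M\ge\frac12$, even a point mass is an admissible weighting.
- For fixed $M$, the bound is of order $\varepsilon/(1-\gamma)$. Combining the bounds of [1] gives order $\varepsilon/(1-\gamma)^2$, even when the circular requirement is met.
- There is no restriction on $\varepsilon$ when $\lambda=0$.

### B. Infinity-norm Bound

**Theorem 2.** Under Assumptions 1–3 there is a structural constant $C$ such that every solution $\hat V^*$ satisfies

$$\big\|V^*-\hat V^*-k\big\|\le C\varepsilon\qquad\text{for some constant }\ 0\le k\le\frac{C\varepsilon}{1-\gamma^d}.$$

Appendix B contains the proof. We note the following.

- With $\|\cdot\|=\|\cdot\|_\psi$, the same norm measures the error of the solution and the best possible error. Up to its offset, the LP solution is a near-best approximation of $V^*$. In particular $\|V^*-\hat V^*-k\|_{1,c}\le C\,c(\psi)\,\varepsilon$.
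- The horizon enters only through $k$, which has no effect on the policy.
- The order of $k$ is sharp, and condition (3) cannot be dropped (Section VI).

### C. Lyapunov-based Bound

**Theorem 3.** (a) Under Assumption 1,

$$\|V^*-\hat V^*\|_{1,c}\le2\varepsilon\left[\frac{c(\psi)+\lambda\,c(\hat V^*)}{1-\beta^d}+\frac{b}{(1-\beta)(1-\gamma^d)}\right].$$

(b) If also Assumption 2 holds and $1\in\hat{\mathcal F}$, then

$$\|V^*-\hat V^*\|_{1,c}\le\frac{2\varepsilon}{1-\rho}\left[(1+B)\,c(\psi)+\frac{\bar b}{1-\gamma^d}\right].$$

Appendix A contains the proof. We note the following.

- For (E) with $b=\lambda=0$, part (a) is the bound of [1, Theorem 4.7]. The additional quantity $c(\hat V^*)$ is the optimal value of the program, and it lies in $[0,c(V^*)]$.
- Consider $x^+=Ax+B_uu+\xi$, with finite disturbance covariance and a positive definite quadratic cost. Every $\psi=1+x^\top Sx$ with $S\succ0$ satisfies (1) with $\beta=0$. None is a Lyapunov function in the sense of [1] if the input is unconstrained and $B_u\ne0$, or if $\sqrt\gamma A$ is unstable.

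### D. Comparison to Earlier Work

The cost-shaping LP [5] and the smoothed LP [6] avoid the contraction condition by adding slack variables. Their policy guarantees still involve the distribution induced by the computed policy. Weightings are adapted in [7], [8], and the recent policy bound of [8] is a posteriori. The planner of [9] solves a new program at each state and has loss of order $\varepsilon/(1-\gamma)^2$. Order $\varepsilon/(1-\gamma)$ is attained in [10] by a non-convex bilinear program. These works do not assume (3), which is the price we pay for a guarantee on the unmodified program.

Several of our ingredients are borrowed. Shifting a best approximant to make it feasible comes from [3], and trading a multiplicative factor against the stage cost is the idea of relaxed DP [11]. Adding the value function to a detectability storage function is a standard way to prove stability [12]–[14]. Appendix D uses a classical drift and minorization argument. What we add is the use of excitation to confine the LP error to its offset, and a turnpike-type estimate on the multipliers of (L) that is uniform in $M$.

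## V. Particular Problem Classes

### A. Bounded Costs

If $l$ and the basis functions are bounded, take $\psi=1$ and $(\beta,b,\lambda,B)=(0,1,0,0)$. Only Assumption 3 remains.

Suppose that $\gamma^r\ge\frac12$ and that, for some probability measure $\sigma$, every one-step transition law is at most $\bar p\sigma$, while $c$ and all $P_*^r(y,\cdot)$ are at least $\underline p\sigma$. For $\phi\ge0$ we have $\|\phi\|_P\le\bar p\,\sigma(\phi)$. Hence Assumption 3 holds for $\|\cdot\|_P$ with $\Lambda=\Lambda_c=\bar p/\underline p$. In this case the constants in Theorems 1 and 2 do not depend on the basis.

### B. Nonlinear Systems with Additive Disturbances

**Proposition 4.** Let $\mathcal X=\mathbb R^{n_x}$ and $g=g_0(x,u)+\xi$, where $\xi$ has mean zero, finite covariance and a continuous positive density. Let $\psi=1+x^\top Sx$ with $S\succ0$. Suppose that, for some $L\ge1$, $\theta\in[0,1)$ and policy $\pi_0$,

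$$|g_0(x,u)|\le L(1+|x|+|u|),\qquad \frac{|x|^2+|u|^2}{L}\le l(x,u)\le L(1+|x|^2+|u|^2),$$

$$|\pi_0(x)|\le L(1+|x|),\qquad \psi\big(g_0(x,\pi_0(x))\big)\le\theta\psi(x)+L.$$

Let $\hat{\mathcal F}$ consist of continuous functions and contain $1$, and let $c$ have full support. Then Assumptions 1–3 hold for all $\gamma\in[\frac12,1)$, with $\|\cdot\|=\|\cdot\|_\psi$, $r=1$, and constants independent of $\gamma$.

Appendix D contains the proof. The class includes stabilizable linear systems with unconstrained inputs, and stable linear systems with input constraints. Here $\Lambda$ and $\Lambda_c$ depend on the basis.

Curvature is known to make policy loss quadratic in the value error; see, for example, [15]. Theorem 2 makes this effect available for the LP solution.

**Theorem 5.** In the setting of Proposition 4, let $g_0=Ax+B_uu$, let $\xi$ be Gaussian and $\mathcal U$ convex, and let $l-\frac\alpha2|u|^2$ be jointly convex for some $\alpha>0$. There is a constant $C$, depending only on the structural constants, $\alpha$, $B_u$, $S$ and the disturbance covariance, such that if $C\varepsilon\le1$ and $\gamma\ge(1+\rho)/2$, then for all $M$ and $D$,

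$$V_{\hat\pi}(x)-V^*(x)\le C\varepsilon^2\Big(\psi(x)^2+\frac1{1-\gamma}\Big).$$

Appendix E contains the proof.

### C. Q-function Formulation

The Q-function program of [1, Section V-A] maximizes $\int Q_0\,dc_Q$ subject to the cyclic constraints $Q_j\le l+\gamma PV_j$ and $V_j\le Q_{j+1}$. Suppose that its Q-function space contains $l+\gamma PV$ for every $V\in\hat{\mathcal F}$. This holds for linear dynamics with quadratic costs and bases.

It is then optimal to take $Q_j=l+\gamma PV_j$, and the program becomes (L) with the weighting $c(f)=\int Pf\,dc_Q$. Our results therefore apply to $\hat Q^*=l+\gamma P\hat V^*$. In particular, with $Q^*=l+\gamma PV^*$, Theorem 2 gives

$$|Q^*-\hat Q^*-\gamma k|\le C\varepsilon\,P\psi .$$

## VI. Examples

In all three examples $\psi=1$ and $\gamma\ge\frac12$. In the first two, $\hat{\mathcal F}$ consists of the constants, so Assumptions 1–3 hold with absolute constants.

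### A. The Offset Has the Stated Order

Let $\mathcal X=\{0,1\}$, let both states move to $1$, and take $l(x)=x$ and $c=\delta_1$. Then $V^*(x)=x+\gamma/(1-\gamma)$ and $\varepsilon=\frac12$.

The binding constraint of (E) is $v\le\sum_{i=1}^{M-1}\gamma^i+\gamma^Mv$. Those of (L) are $v_j\le\gamma v_{j+1}$, which give the optimal value $0$. In both cases

$$\|V^*-\hat V^*\|_{1,c}=\frac{2\varepsilon}{1-\gamma^d}.$$

So Theorem 3(a) is attained with $(\beta,b,\lambda)=(\gamma,0,0)$, and the order of $k$ in Theorem 2 is sharp. The gain in $M$ proved in [1] for (E) does not carry over to (L). That lifting brings no gain for piecewise constant bases was shown in [16].

### B. The Online Bound Has the Right Order

Let $\mathcal X=\mathcal U=\{0,1\}$, $x^+=u$ and $l=x+\gamma(1-u)/2$. The optimal input is $0$, and $\varepsilon=\frac12$. For $D=0$ the greedy input is $1$, and the loss is $\gamma\varepsilon/(1-\gamma)$. Scaling $l$ gives any value of $\varepsilon$.

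### C. Excitation Cannot Be Dropped

Let $\mathcal X=\{0,1,2\}$, let every state move to $0$, and take $l=(1,0,0)$ and $c$ uniform. Put $s=1-\gamma^M$ and $\hat{\mathcal F}=\operatorname{span}\{1,(s,0,-1)\}$. Then $\varepsilon\le\frac12$, and every hypothesis of Theorem 2 other than (3) holds with absolute constants.

The errors $e=V^*-V$ with $V\in\hat{\mathcal F}$ are the vectors satisfying

$$e(0)-e(1)+s\,(e(2)-e(1))=1.$$

Feasibility for (E) means $e(x)\ge(1-s)e(0)$ for all $x$. Therefore

$$s\sum_xe(x)=1-(1-s)e(0)+(1+2s)e(1)\ge1+2s\,e(1)\ge1,$$

with equality only for $e=(0,0,1/s)$. This optimal error is at distance $1/(2s)\ge\varepsilon/(1-\gamma^M)$ from the constants in $\|\cdot\|_\psi$.

## VII. Conclusions

The Lyapunov-based guarantee for the LP approach needs only detectability. With stabilizability and excitation, the unmodified program fits the value function near-optimally up to a constant, uniformly in $\gamma$ and $M$, and its greedy policy has an a priori guarantee.

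We have not optimized the constants. Marginally stable systems with bounded inputs are covered by Theorem 3(a), but we do not claim Assumption 2 uniformly in $\gamma$ for them. The additional errors caused by S-procedure relaxations and by decentralized Q-function structures are not treated here.

## Appendix A: Proof of the Lyapunov-based Bound

Let $l_*(x)=l(x,\pi^*(x))$. Since $l_*\le V^*$, condition (1) shows that $P_*$ preserves $\mathcal B_\psi$. For $V\in\mathcal B_\psi$, the iterates $\mathcal T^nV$ are thus bounded above by multiples of $\psi$. They are universally measurable, so they are well defined with values in $[-\infty,\infty)$.

**Lemma A.1.** If $V\in\mathcal B_\psi$ and $V\le\mathcal T^MV$, then $e=V^*-V$ satisfies $e\ge\gamma^MP_*^Me$ and $e\ge0$.

*Proof.* Using $\pi^*$ in each infimum gives the first claim. Summing (1) along the optimal closed loop gives

$$(1-\beta)\sum_{n\ge0}\gamma^nP_*^n\psi\le\psi+\frac b{1-\gamma}+\lambda V^*<\infty .$$

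Hence $e\ge\gamma^{nM}P_*^{nM}e\to0$. ∎

By monotonicity of $\mathcal T$, the lemma also applies to each component of a feasible point of (L).

**Lemma A.2.** Let Assumptions 1 and 2 hold, let $1\in\hat{\mathcal F}$, and put $\Psi=\psi+\lambda h$. Then $\psi\le\Psi\le(1+B)\psi$, and

$$\gamma P\Psi\le\Psi-(1-\beta)\psi+b_1+\lambda\mathcal A\le\rho\Psi+b_1+\lambda\mathcal A, \tag{4}$$

$$\gamma^nP_*^n\Psi\le\rho^n\Psi+\bar b\qquad(n\ge0). \tag{5}$$

For every real $\tau$ there is $\phi\in\hat{\mathcal F}$ with

$$0\le\phi-(V^*+\tau\Psi)\le2|1+\lambda\tau|\,\varepsilon\psi. \tag{6}$$

*Proof.* We have $\gamma Ph=\mathcal A-l+h+(1-\gamma)\inf V^*$. Adding $\lambda$ times this to (1) gives (4). Iterating (4) under $\pi^*$ gives (5). Finally, $V^*+\tau\Psi$ differs from $(1+\lambda\tau)V^*$ by an element of $\hat{\mathcal F}$. A best approximant, raised by $|1+\lambda\tau|\varepsilon\psi$, gives (6). ∎

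*Proof of Theorem 3.* By Lemma A.1, the fitting error equals $c(V^*)-c(\hat V^*)$. Any $\tilde V\in\hat{\mathcal F}$ with $\tilde V\le\mathcal T^d\tilde V$ is feasible, where for (L) we take all $V_j=\tilde V$.

(a) Let $a,t\ge0$ with $a+\lambda t\le1$. By (1) and $l\ge0$,

$$\mathcal T(aV^*-t\psi-k)\ge aV^*-\beta t\psi-\gamma k-bt.$$

Iteration gives

$$\mathcal T^d(aV^*-t\psi-k)\ge aV^*-\beta^dt\psi-\gamma^dk-bt\,\frac{1-\beta^d}{1-\beta}. \tag{7}$$

Choose

$$s=\frac{2\varepsilon}{1-\beta^d},\qquad a=\frac1{1+\lambda s},\qquad t=as,\qquad k=\frac{2a\varepsilon b}{(1-\beta)(1-\gamma^d)}.$$

With $V^\circ$ a best approximant of $V^*$, put $\tilde V=a(V^\circ+\varepsilon\psi)-t\psi-k$. Then

$$aV^*-t\psi-k\le\tilde V\le aV^*-\beta^dt\psi-k.$$

The upper bound equals the right-hand side of (7), so $\tilde V\le\mathcal T^d\tilde V$. Hence $c(\hat V^*)\ge a\,c(V^*)-t\,c(\psi)-k$. Dividing by $a$ and rearranging proves (a).

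(b) For $t\ge0$ with $\lambda t\le1$, inequality (4) and $\mathcal A\ge0$ give

$$\mathcal T(V^*-t\Psi-k)\ge V^*-\rho t\Psi-tb_1-\gamma k.$$

Choose $t=2\varepsilon/(1-\rho+2\lambda\varepsilon)$ and $k=t\bar b/(1-\gamma^d)$. Then $2(1-\lambda t)\varepsilon=(1-\rho)t$. By (6) there is $\tilde V\in\hat{\mathcal F}$ with

$$V^*-t\Psi-k\le\tilde V\le V^*-\rho t\Psi-k.$$

Consequently $\mathcal T^d\tilde V\ge V^*-\rho^dt\Psi-t\bar b-\gamma^dk\ge\tilde V$. The error is at most $t\,c(\Psi)+k$, which proves (b). ∎

## Appendix B: Proof of the Infinity-norm Bound

Below, $C$ denotes structural constants, and $C_K$ may also depend on $K$. Since constants lie in $\hat{\mathcal F}$, we have $\lambda\varepsilon\le\|\lambda h\|_\psi\le B$. We assume $\varepsilon>0$. If $\varepsilon=0$, the argument applies with any small positive number in its place, and we let that number tend to zero.

For an error $e=V^*-V\ge0$ with $V\in\hat{\mathcal F}$, define

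$$m(e)=\inf_{\mathcal X}(e+\varepsilon\Psi)\ge0,\qquad f(e)=e+\varepsilon\Psi-m(e)\ge0.$$

For $e=V^*-\hat V^*$ we take $k=m(e)$. Theorem 3(b) gives

$$m(e)+c(f(e))=c(e)+\varepsilon c(\Psi)\le\frac{C\varepsilon}{1-\gamma^d}. \tag{8}$$

This bounds $k$. Since $|e-k|\le f(e)+\varepsilon\Psi$, it remains to prove $\|f(e)\|\le C\varepsilon$.

**Lemma B.1.** Let $e,e'$ be errors as above, and write $f=f(e)$. Either of the following conditions implies $\|f\|\le C_K\varepsilon$.

(i) $\gamma^M<\frac12$ and $c(f)\le K\varepsilon$.

(ii) For some $n\ge r$ with $\gamma^n\ge\frac14$, we have $e'\ge\gamma^nP_*^ne$ and $m(e')-\gamma^nm(e)\le K\varepsilon$.

*Proof.* By (6) with $\tau=\varepsilon$, there is $\phi\in\hat{\mathcal F}$ with $0\le f\le\phi\le f+C\varepsilon\psi$. In case (i), $\|f\|\le\Lambda_c\,c(\phi)\le C_K\varepsilon$.

In case (ii), inequality (5) gives

$$e'+\varepsilon\Psi\ge\gamma^nP_*^nf+\gamma^nm(e)+\varepsilon\big((1-\rho)\Psi-\bar b\big).$$

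Choose $x$ at which the left-hand side is at most $m(e')+\varepsilon$. Then

$$\tfrac14P_*^nf(x)+(1-\rho)\varepsilon\Psi(x)\le(K+1+\bar b)\varepsilon .$$

By (5), $P_*^i\psi(x)\le4(\Psi(x)+\bar b)\le C_K$ for $0\le i\le n$. Hence

$$P_*^{n-r}\big(P_*^r\phi+\varepsilon\psi\big)(x)\le C_K\varepsilon.$$

Some $y$ therefore has $P_*^r\phi(y)\le C_K\varepsilon$ and $\psi(y)\le C_K$. Apply (3) at $y$. ∎

*Proof of Theorem 2 for (E).* If $\gamma^M<\frac12$, use (8) and Lemma B.1(i). Otherwise let $n=\lceil r/M\rceil M$. Then $\gamma^n\ge\frac14$ and $1-\gamma^n\le r(1-\gamma^M)$. By (8), $(1-\gamma^n)m(e)\le C\varepsilon$. Lemma A.1 now allows us to apply Lemma B.1(ii) with $e'=e$. ∎

For (L), the offset can be of order $\varepsilon/(1-\gamma)$, and this argument could lose a factor $M$. We must show that the errors of the $M$ stages cannot accumulate in one of them.

Let $(\hat V_j)$ solve (L), and put $e_j=V^*-\hat V_j$, $m_j=m(e_j)$ and $f_j=f(e_j)$, with indices modulo $M$. Let $\mathcal Z$ be the normed space of functions on $\mathcal X\times\mathcal U$ that are bounded by a multiple of $\psi+l$, with the corresponding weighted infinity norm. By (1), it contains $\mathcal A$, as well as $v$ and $Pv$ for every $v\in\mathcal B_\psi$.

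**Lemma B.2.** There are positive linear functionals $\mu_0,\dots,\mu_{M-1}$ on $\mathcal Z$, with $\mu_j(1)=1$, that have the following property. Define functionals on $\mathcal B_\psi$ by

$$\nu_{j+1}(v)=\mu_j(Pv)\quad(0\le j<M),\qquad \nu_0=(1-\gamma^M)c+\gamma^M\nu_M .$$

Then, for $0\le j<M$,

$$\mu_j=\nu_j\ \text{ on }\hat{\mathcal F},\qquad \mu_j(\mathcal A+e_j-\gamma Pe_{j+1})=0. \tag{9}$$

*Proof.* We use the multiplier theorem [17, §8.3, Theorem 1]. It concerns a convex program with finite value, whose constraint slack lies in an ordered normed space and is interior to the positive cone at some point. It provides a positive continuous multiplier such that each optimal solution optimizes the Lagrangian and satisfies complementary slackness.

Take every $V_j=-\tau\psi-b\tau/(1-\gamma)$ with $\tau=1/(1+\lambda)$. By (1), each slack is at least $\tau l+(1-\beta)\tau\psi$, so it is interior to the positive cone of $\mathcal Z$. We obtain multipliers $\tilde\mu_j$.

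The Lagrangian is affine and attains its maximum on $\hat{\mathcal F}^M$, so its linear part vanishes. That is, for $v\in\hat{\mathcal F}$,

$$\tilde\mu_0(v)=c(v)+\gamma\tilde\mu_{M-1}(Pv),\qquad\tilde\mu_j(v)=\gamma\tilde\mu_{j-1}(Pv)\quad(1\le j<M).$$

Taking $v=1$ gives $\tilde\mu_j(1)=\gamma^j/(1-\gamma^M)$. Normalization yields the first part of (9). The second part is complementary slackness. ∎

*Proof of Theorem 2 for (L).*

**Step 1: an inequality for each stage.** For $0\le j<M$ define

$$a_j=\mu_j(\mathcal A),\qquad z_j=\mu_j(\psi),\qquad s_j=m_j-\gamma m_{j+1}+b_1\varepsilon,\qquad G_j=a_j+\varepsilon z_j+s_j .$$

Clearly $a_j,z_j\ge0$. Feasibility gives $e_j\ge\gamma P_*e_{j+1}$. Together with (4), this yields $e_j+\varepsilon\Psi\ge\gamma m_{j+1}-b_1\varepsilon$, so $s_j\ge0$ too.

Put $\Delta_j=\nu_j(V^*)-\mu_j(V^*)$. The two functionals are positive and agree on $\hat{\mathcal F}\ni\psi$, so $|\Delta_j|\le2\varepsilon z_j$. By (9),

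$$\Theta_j:=\gamma\nu_{j+1}(e_{j+1})-\nu_j(e_j)=a_j-\Delta_j\ge a_j-2\varepsilon z_j. \tag{10}$$

Apply $\mu_j$ to the first inequality in (4), and use $\mu_j(\Psi)=\nu_j(\Psi)-\lambda\Delta_j$. This gives

$$\lambda\Theta_j-\big(\gamma\nu_{j+1}(\Psi)-\nu_j(\Psi)\big)\ge(1-\beta)z_j-b_1. \tag{11}$$

Let $t=3\varepsilon/(1-\beta)$ and $\kappa=1+\lambda t\in[1,C]$. For $0\le j\le M$ define

$$F_j=\kappa(e_j-m_j)-t\Psi=\kappa f_j-(t+\kappa\varepsilon)\Psi,\qquad Y_j=\gamma^j\nu_j(F_j)/\varepsilon .$$

Adding $t$ times (11) to (10), we obtain

$$Y_{j+1}-Y_j\ge\gamma^j\,(G_j/\varepsilon-C_0)\qquad(0\le j<M). \tag{12}$$

The definition of $\nu_0$, with $F_M=F_0$ and $f_0\ge0$, gives

$$Y_0-Y_M=(1-\gamma^M)\,c(F_0)/\varepsilon\ge-C_1. \tag{13}$$

Here $C_0,C_1>0$ are structural.

**Step 2: small $G$ controls the next stage.** We claim that, for $1\le j\le M$ and with the indices of $G$ read modulo $M$,

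$$G_{j-r},\dots,G_{j-1}\le K\varepsilon\quad\Longrightarrow\quad\|f_j\|\le C_K\varepsilon\ \text{ and }\ |Y_j|\le C_K. \tag{14}$$

Indeed, $e_{j-r}\ge\gamma^rP_*^re_j$ and $m_{j-r}-\gamma^rm_j\le rK\varepsilon$, so Lemma B.1(ii) bounds $\|f_j\|$. By (4),

$$\gamma\nu_j(\Psi)\le(1+B)z_{j-1}+b_1+\lambda a_{j-1}\le C_K.$$

Also $0\le\nu_j(f_j)=\mu_{j-1}(Pf_j)\le\|f_j\|\,\nu_j(\psi)$. As $\gamma\ge\frac12$, these estimates bound $|Y_j|$.

If $M<r$, summing (12) and using (13) gives $G_j\le2(C_1+rC_0)\varepsilon$ for every $j$. Then (14) with $j=M$ completes the proof. From now on let $M\ge r$.

**Step 3: bounds on $Y$.** Fix $K=2(C_1+2rC_0)$, and let $W$ be the corresponding constant in (14). Let $\mathcal J$ be the set of multiples of $r$ in $[1,M]$. If $j\in\mathcal J$ and $|Y_j|>W$, then one of $G_{j-r},\dots,G_{j-1}$ exceeds $K\varepsilon$. Since $\gamma^r\ge\frac12$, inequality (12) gives

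$$Y_j-Y_{j-r}>\gamma^{j-r}(C_1+rC_0). \tag{15}$$

If this happened for every $j\in\mathcal J$, then (15), followed by fewer than $r$ uses of (12), would give $Y_M>Y_0+C_1$. That contradicts (13).

Let $p$ and $q$ be the first and last elements of $\mathcal J$ with $|Y_j|\le W$. By (12) and (15),

$$Y_0\le Y_{p-r}\le W+rC_0,\qquad Y_M\ge Y_q-rC_0\ge-W-rC_0.$$

With (13), this shows $|Y_0|,|Y_M|\le C$. Moreover $Y_j\ge\min\{-W,Y_{j-r}\}$ for $j\in\mathcal J$. Induction and (12) give $Y_j\ge-C$ for all $0\le j\le M$.

**Step 4: conclusion.** If $\gamma^M<\frac12$, the equality in (13) gives $c(F_0)\le C\varepsilon$. Hence $c(f_0)\le C\varepsilon$, and Lemma B.1(i) applies.

If $\gamma^M\ge\frac12$, sum (12) over the last $r$ stages. Since $Y_M-Y_{M-r}\le C$, we get $G_{M-r},\dots,G_{M-1}\le C\varepsilon$. By (14), $\|f_0\|=\|f_M\|\le C\varepsilon$. ∎

## Appendix C: Proof of the Online Performance Bound

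Let $k$ and $\delta=C\varepsilon$ be the offset and the bound of Theorem 2. We choose the constant in Theorem 1 large enough that $\lambda\delta\le(1-\rho)/8$. Define

$$w_n=V^*-\mathcal T^n\hat V^*-\gamma^nk,\qquad\Gamma_n=\rho^n\Psi+b_1\sum_{i=0}^{n-1}\rho^i .$$

Then $w_{n+1}=\sup_u(\gamma Pw_n-\mathcal A)$, and (4) gives $\gamma P\Gamma_n\le\Gamma_{n+1}+\lambda\mathcal A$.

Suppose that $P|w_n|\le\delta P\Gamma_n$, which Theorem 2 provides for $n=0$. Since $\lambda\delta\le1$, we get $w_{n+1}\le\delta\Gamma_{n+1}$. Choosing $u=\pi^*(x)$ gives $w_{n+1}\ge-\delta\Gamma_{n+1}$. By induction, $|w_n|\le\delta\Gamma_n$ for all $n\ge1$.

The policy (2) attains the supremum that defines $w_{D+1}$. Its advantage $\mathcal A_{\hat\pi}(x)=\mathcal A(x,\hat\pi(x))$ therefore satisfies

$$\mathcal A_{\hat\pi}=\gamma P_{\hat\pi}w_D-w_{D+1}\le2\delta\Gamma_{D+1}+\lambda\delta\mathcal A_{\hat\pi}.$$

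Hence $\mathcal A_{\hat\pi}\le4\delta(\rho^{D+1}\Psi+\bar b)$. Substituting into (4), with $\rho_1=(1+\rho)/2$, we obtain

$$\gamma P_{\hat\pi}\Psi\le\rho_1\Psi+\tfrac32b_1,\qquad\text{and so}\qquad\sum_{n\ge0}\gamma^nP_{\hat\pi}^n\Psi\le C\Big(\psi+\frac1{1-\gamma}\Big). \tag{16}$$

The first inequality proves the moment bound when $\gamma>\rho_1$. Telescoping the definition of $\mathcal A$ and using $V^*\ge0$ gives

$$V_{\hat\pi}-V^*\le\sum_{n\ge0}\gamma^nP_{\hat\pi}^n\mathcal A_{\hat\pi}. \tag{17}$$

The theorem follows from (16), (17) and the bound on $\mathcal A_{\hat\pi}$. ∎

## Appendix D: Proof of Proposition 4

All constants here are independent of $\gamma$. The growth conditions give $P\psi\le C(1+|x|^2+|u|^2)\le b+\lambda l$, which is Assumption 1 with $\beta=0$.

**Stabilizability.** Write $P_0$ and $l_0$ for the kernel and cost of $\pi_0$. We have $P_0\psi\le\theta\psi+L'$ for some $L'$, and $l_0\le C\psi$. Thus $V^*\le V_{\pi_0}\le C(\psi+1/(1-\gamma))$. It follows that $V^*\in\mathcal B_\psi$ and $(1-\gamma)\inf V^*\le C$. The Bellman equation reads

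$$h+(1-\gamma)\inf V^*=l_*+\gamma P_*h. \tag{18}$$

Choose $y$ with $h(y)\le1$. By (18), $l_*(y)$ and $P_*h(y)$ are bounded, and hence so is $g_0(y,\pi^*(y))$. Let $\sigma$ be the uniform law on the unit ball. The disturbance density is bounded below on compact sets, so $\sigma(h)\le C$.

Put $\theta_1=(1+\theta)/2$. There is a bounded sublevel set $\Omega$ of $\psi$ with $P_0\psi\le\theta_1\psi+L'1_\Omega$. For some $p>0$ we have $P_0(x,\cdot)\ge p\sigma$ on $\Omega$. The operator $\tilde Pv=P_0v-p\,1_\Omega\,\sigma(v)$ is therefore positive. With $\chi=\psi+L'/p$,

$$\tilde P\chi\le\chi-(1-\theta_1)\psi\le\theta_2\chi\quad\text{for some }\theta_2<1.$$

Since $h\le l_0+P_0h\le C\chi+\tilde Ph$ and $\|h\|_\chi<\infty$, we get $\|h\|_\chi\le C/(1-\theta_2)$. This proves Assumption 2.

**Excitation.** The space $\hat{\mathcal F}$ is finite dimensional and consists of continuous functions. Hence $\int_{\mathcal O}|\phi|\,dx$ is a norm on it for a sufficiently large ball $\mathcal O$, and so is $\|\phi\|_{1,c}$. Both norms are equivalent to $\|\phi\|_\psi$, which provides $\Lambda_c$.

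By (18), $l_*\le C\psi$. So $g_0(y,\pi^*(y))$ is bounded on each set $\{\psi\le R\}$, uniformly in $\gamma$. On that set, $P_*\phi(y)\ge p_R\int_{\mathcal O}\phi\,dx$ for all $\phi\ge0$, with $p_R>0$. This gives (3). ∎

## Appendix E: Proof of Theorem 5

Convex combinations of disturbance-adapted inputs are admissible, so $V^*$ is convex. Hence $\Psi$ is convex, and $\mathcal A(x,\cdot)$ is $\alpha$-strongly convex.

By Theorem 2 and Appendix C, $|w_D|\le C\varepsilon\psi$. Let $\Sigma$ be the disturbance covariance. The function $\Phi(z)=\mathbb E[w_D(z+\xi)]$ is smooth, and

$$|\nabla\Phi(z)|=\big|\mathbb E[w_D(z+\xi)\,\Sigma^{-1}\xi]\big|\le C\varepsilon\psi(z).$$

Fix $x$, and put $z=Ax+B_u\hat\pi(x)$ and $v=\pi^*(x)-\hat\pi(x)$. The input $\hat\pi(x)$ minimizes $\mathcal A(x,u)-\gamma\Phi(Ax+B_uu)$. Strong convexity gives, for $0<s<1$,

$$\mathcal A(x,\hat\pi(x)+sv)\le(1-s)\mathcal A_{\hat\pi}(x)-\tfrac\alpha2s(1-s)|v|^2.$$

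Using minimality and letting $s\downarrow0$, we find

$$\mathcal A_{\hat\pi}(x)\le|B_u^\top\nabla\Phi(z)|\,|v|-\tfrac\alpha2|v|^2\le\frac{|B_u^\top\nabla\Phi(z)|^2}{2\alpha}.$$

Jensen's inequality and (16) give $\psi(z)\le P_{\hat\pi}\psi(x)\le C\psi(x)$. Hence $\mathcal A_{\hat\pi}\le C\varepsilon^2\Psi^2$.

Being convex and of quadratic growth, $\Psi$ satisfies $|\Psi(z+\xi)-\Psi(z)|\le C(1+|z|+|\xi|)|\xi|$. The variance of $\Psi(z+\xi)$ is therefore at most $C\Psi(x)$. By (16) and $\gamma\ge\rho_1$,

$$\gamma P_{\hat\pi}\Psi^2\le\gamma(P_{\hat\pi}\Psi)^2+C\Psi\le\rho_1\Psi^2+C\Psi.$$

Summing along the closed loop and using (16) once more gives

$$\sum_{n\ge0}\gamma^nP_{\hat\pi}^n\Psi^2\le C\Big(\psi^2+\frac1{1-\gamma}\Big).$$

Inequality (17) completes the proof. ∎
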